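\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\dt}{\Delta t}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The critical horizon for partially hidden Markov chains]{Partially
hidden Markov chains with feedback: the order of the critical horizon for
black-box likelihood inference}
\author{Claude}
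\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine, up to a constant factor, the time horizon at which likelihood
inference for a partially hidden Markov chain becomes intractable in high
dimension. The chain is an Euler scheme with unit noise, $n$ steps on $[0,T]$,
$d$ hidden and $d$ observed coordinates. Its drift is accessed by point
evaluations, is $L$-Lipschitz in the hidden coordinates, and may depend
arbitrarily on the observed ones. The data are drawn from the model. For
$LT\le1$ and $n\ge C\log(2/LT)$ we construct drifts for which every algorithm
needs $\exp(d\,e^{-C/(LT)^2})$ evaluations (once this exponent is at least one)
to sample the hidden path. As many are needed to estimate a binary parameter
that maximum likelihood recovers from a single trajectory. So the curse of
dimensionality is present at every fixed horizon, however short. Conversely, if
$LT\le c/\sqrt{\log(2nd/\delta)}$, then for every drift in the class the hidden
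path can be sampled and the likelihood evaluated to accuracy $\delta$, at a cost
polynomial in $n$, $d$ and $1/\delta$. For $\log d\le n\le d$ the critical value
of $LT$ is therefore of order $1/\sqrt{\log d}$.
\end{abstract}

\maketitle

\section{Introduction}

Ever since \cite{DLR}, the EM algorithm has been the standard route to maximum
likelihood estimates from incomplete data. In a Markov model its expensive part
is the E-step, which integrates over the unobserved part of the trajectory given
the observed part. Outside finite and conditionally Gaussian models this is
usually done by simulation, as in the Monte Carlo EM algorithm of \cite{WT}.

Bayer, Mai and Schoenmakers \cite{BMS} based the E-step on the forward-reverse
representations of \cite{MSS,BS}, and applied it to coarsely observed and to
partially hidden chains. They showed that $N$ trajectories can be processed at
expected cost $O(N\log N)$, and remarked that the constant grows exponentially
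with the dimension. This leaves open whether the exponential growth is due to
the method or to the problem. We answer this question for a class of partially
hidden chains.

Consider a Markov chain $X_k=(Z_k,Y_k)\in\R^d\times\R^d$ with known initial state
and dynamics
\begin{equation}\label{eq:chain}
X_{k+1}=X_k+b_k(Z_k,Y_k)\,\dt+\Delta W_{k+1},\qquad k=0,\dots,n-1,\qquad T=n\dt,
\end{equation}
where the $\Delta W_k$ are independent $N(0,\dt\,I)$ vectors. The component $Y$
is observed at every step, and $Z$ is not observed after time zero. The drift is
$L$-Lipschitz in $Z$. As in the conditionally Gaussian models of \cite{LS}, its
dependence on $Y$ is unrestricted, and this is what we call feedback. If the
drift depends on a parameter $\theta$, the log-likelihood is
\begin{equation}\label{eq:lik}
l(\theta)=\log\int\prod_{k=0}^{n-1}
p^\theta_k\bigl((z_k,Y_k),(z_{k+1},Y_{k+1})\bigr)\,dz_1\cdots dz_n ,
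\end{equation}
with explicit one-step densities $p_k^\theta$. A Monte Carlo E-step needs samples
from the normalized integrand.

There are two reasons to hope that this problem is easy when $LT$ is small.
First, the data come from the model, so exceptional observations can be ignored.
Second, the observations carry only $O((LT)^2)$ nats of information per hidden
coordinate, which suggests a high temperature regime. Our main result,
Theorem~\ref{thm:lower}, shows that the hope fails. Let $LT\le1$ and
$n\ge C\log(2/LT)$, and suppose that
\[
\Lambda:=d\,e^{-C/(LT)^2}\ge1 .
\]
Then there are drifts for which no algorithm can approximate the E-step with
$e^\Lambda$ point evaluations of the drift. Nor can the E-step be bypassed. These
drifts depend linearly on a parameter $\theta=\pm1$, which maximum likelihood
recovers from one trajectory with probability at least $1-e^{-\Lambda}$. Yet an
algorithm with $e^\Lambda$ trajectories and $e^\Lambda$ evaluations finds
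$\theta$ with probability at most $\frac12+e^{-\Lambda}$.

For fixed $LT>0$ this bound is exponential in $d$, and it stays superpolynomial
down to $LT\asymp1/\sqrt{\log d}$. We prove that this is the right place for it
to stop. If $LT\le c/\sqrt{\log(2nd/\delta)}$, an annealing scheme samples the
hidden path and estimates the likelihood to accuracy $\delta$ at polynomial cost
(Theorem~\ref{thm:ais}). This holds for every drift in the class and for data
from the model, with no smoothness, sparsity or convexity assumption. Maximum
likelihood estimation over a finite parameter set is then polynomial as well
(Theorem~\ref{thm:mle}).

The lower bound comes from amplification. A weak measurement of $|Z^i|$ with an
improbably large outcome shows that the coordinate $Z^i$ is somewhat large,
without revealing its sign. Feedback lets the chain collect such coordinates,
merge them in pairs and repeat. Each repetition is cheaper than the one before,
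so a fraction $e^{-C/(LT)^2}$ of the coordinates is turned into hidden bits that
can be measured reliably. Parity checks on these bits split the conditional law
into exponentially many distant clusters, and a last measurement singles out one
of them.

It is well known that particle filters degenerate in high dimension \cite{BBL},
but this concerns a particular algorithm. Guarantees that scale well with the
dimension use additional structure, such as local interactions \cite{RvH1}, or
log-concavity, either global or on a neighbourhood of a given starting point
\cite{NW,XGP}. The exact bridge samplers of \cite{BJL} are analysed in fixed
dimension. Posterior sampling for typical data was shown in \cite{GJPPX} to be
hard under a cryptographic assumption, for informative measurements of a prior
with well separated modes. That products of hidden signs can produce a phase
transition in a filter was found in \cite{RvH2}, at small observation noise. In
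our construction the prior is Gaussian and the signal is arbitrarily weak. We do
not know of an earlier lower bound in that situation.

Several ideas are borrowed. The selection step is related to distilled sensing
\cite{HCN} and to algorithmic cooling \cite{SV}. The clustering of approximate
codewords is a known property of expander codes \cite{SS}, used for example in
\cite{ABN}. The last step hides the preimage of a random function, in the spirit
of \cite{GJPPX}. The upper bound uses annealed importance sampling \cite{Neal}
along noisier copies of the data, as in \cite{XGP}, and analyses it by weak
Poincar\'e inequalities \cite{RW}, as in \cite{HMRW}. We prove the inequality by
an induction on scales, in the spirit of \cite{BB}. It combines the covariance
estimates of stochastic localization \cite{Eldan,Chen} with a coupling argument
that resembles the state following of \cite{KZ}.

The remaining sections are arranged in the following way.
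Section~\ref{sec:recap} fixes the setting, and Section~\ref{sec:lower} proves the
lower bound. The weak Poincar\'e inequality is derived in Section~\ref{sec:wpi}.
The algorithm and its complexity are the subject of Section~\ref{sec:ais}.
Section~\ref{sec:mle} applies the results to maximum likelihood estimation and
discusses their limits.

\section{Recap of partially hidden chains and Gaussian channels}\label{sec:recap}

The letters $c$ and $C$ denote positive absolute constants, which may change from
line to line unless they carry an index. We write $\varphi$ for the standard
normal density in any dimension and $\|\cdot\|$ for the operator norm of a
matrix. A standard normal vector $\zeta\in\R^N$ satisfies
$\P(|\zeta|>\sqrt N+x)\le e^{-x^2/2}$. In particular $\P(|\zeta|>B)\le e^{-B}$
for $B\ge\max(N,9)$.

\subsection{Model setting}

\begin{assumption}\label{ass}
The maps $b_k:\R^d\times\R^d\to\R^{2d}$ in \eqref{eq:chain} are measurable, and
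\[
|b_k(z,y)-b_k(z',y)|\le L|z-z'|\qquad\text{for all }k,z,z',y .
\]
\end{assumption}

An algorithm is a randomized procedure that knows $n,d,L,T,X_0$, receives the
observed path $Y=(Y_1,\dots,Y_n)$, and evaluates the drift at adaptively chosen
points $(k,x)$. For a parametric family it also chooses the parameter in each
evaluation. In the lower bound only these evaluations are counted. In the upper
bound we also count arithmetic operations on real numbers, elementary functions,
and normal and uniform draws. The density of the observed path is denoted by
$p(Y)$.

\subsection{Gaussian channels with feedback}

A \emph{channel of size $N$} consists of a hidden vector $w\sim N(0,I_N)$ and
outputs of total dimension $N$,
\begin{equation}\label{eq:channel}
y_k=h_k(w;y_1,\dots,y_{k-1})+\nu_k,\qquad k=1,\dots,n .
\end{equation}
Here the $\nu_k$ are standard normal and independent of each other and of $w$,
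and $h_k$ is measurable and $l_k$-Lipschitz in $w$. We call
$(\sum_kl_k^2)^{1/2}$ the \emph{strength} of the channel.

The chain \eqref{eq:chain} is a channel of size $nd$ and strength at most
$LTe^{LT}$. Indeed, let $w$ collect the hidden parts of the
$\Delta W_k/\sqrt{\dt}$, and put $y_k=(Y_k-Y_{k-1})/\sqrt{\dt}$. For a fixed
observed path, $Z_k$ is a function of $w$ with Lipschitz constant at most
$e^{LT}\sqrt T$, by Gronwall's lemma. Hence $l_k\le Le^{LT}\sqrt{T\dt}$.

Replacing $y_k$ by $y_k-h_k(0;y_1,\dots,y_{k-1})$ is a volume preserving
bijection of the outputs. So we may and do assume that $h_k(0;\cdot)=0$. For
fixed outputs we abbreviate $h_k(v)=h_k(v;y_1,\dots,y_{k-1})$. If the strength is
at most $\epsilon$, then $h=(h_1,\dots,h_n)$ is $\epsilon$-Lipschitz and
$|y|\le\epsilon|w|+|\nu|$.

We shall switch on the observations continuously. Let $G=(G_1,\dots,G_n)$ be an
independent standard normal vector. For $\lambda\in[0,n]$ put
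$\beta_k=\frac\pi2\min\{1,(\lambda-k+1)_+\}$ and
\begin{equation}\label{eq:interp}
y^\lambda_k=y_k\sin\beta_k+G_k\cos\beta_k,\qquad
\Phi_\lambda(v)=\bigl(v,\ (y_k^\lambda-h_k(v)\sin\beta_k)_{k\le n}\bigr).
\end{equation}
If $\beta_k>0$, then $y_j^\lambda=y_j$ for all $j<k$. Therefore $y^\lambda$ is the
output of the channel with maps $h_k\sin\beta_k$, whose strength is at most that
of \eqref{eq:channel}. The law of $w$ given $y^\lambda$ has density
\[
\mu_\lambda(v)\propto\varphi(\Phi_\lambda(v)),
\]
so $\mu_0$ is the prior and $\mu_n$ is the law of $w$ given $y$. If $v$ is drawn
from $\mu_\lambda$, then $(v,y^\lambda)$ has the law of $(w,y^\lambda)$. Hence,
after averaging over $y$ and $G$,
\begin{equation}\label{eq:planted}
v\sim N(0,I_N),\qquad\Phi_\lambda(v)\sim N(0,I_{2N}).
\end{equation}
For strength at most one, $\Phi_\lambda$ is $2$-Lipschitz in $v$, and
\begin{equation}\label{eq:growth}
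|\Phi_\lambda(v)|+|\partial_\lambda\Phi_\lambda(v)|\le C(|y|+|G|+|v|).
\end{equation}

\section{Exponential complexity on short time intervals}\label{sec:lower}

In this section $\epsilon=LT\le1$. By scaling and translation we take $T=1$,
$L=\epsilon$ and $X_0=0$. The hidden component will have no drift, so $Z$ is a
Brownian motion sampled at the times $k/n$. Only $d_0=\lfloor d/4\rfloor$ of its
coordinates are used.

We need the existence of expander codes in the following form.

\begin{lemma}[cf.~\cite{SS}]\label{lem:expander}
There are absolute constants $D\ge2$ and $\alpha\in(0,1)$ such that for every
large even $M$ there are $M/2$ subsets of $\{1,\dots,M\}$, called checks, with the
following properties. Each check has at most $D$ elements, and each element lies
in at most $D$ checks. Each set $F$ with $|F|\le\alpha M$ meets at least $|F|$
checks in exactly one element.
\end{lemma}

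\subsection{Rounds and measurements}

We fix the constants
\[
p=\frac{\alpha}{40D},\qquad\kappa=10\log\frac{10}{p},\qquad
A_j=\frac p2\Bigl(\frac65\Bigr)^j .
\]
Choose $\tau_*\le1/32$ so that a scalar Brownian motion stays within $A_0/100$ of
its starting point during $[0,2\tau_*]$ with probability at least $1-p/20$. Let
$J$ be the least integer with
\begin{equation}\label{eq:J}
\epsilon\sqrt{\tau_*}\,A_J\ge\max\bigl(2\kappa D,\ 120/\sqrt\alpha\bigr).
\end{equation}
Thus $J\le C\log(2/\epsilon)$. We assume that $n\ge\max(1/\tau_*,4J+8)$.

The last steps of the chain are divided into $J+2$ consecutive \emph{rounds},
numbered from $0$. Round $j<J$ has $\lceil n\tau_*(5/6)^j\rceil$ steps, and rounds
$J$ and $J+1$ have $\lceil n\tau_*\rceil$ steps each. Their durations $\tau_j$ are
at most $2\tau_*$ and add up to at most $8\tau_*+(J+2)/n\le1/2$. The drift
vanishes before round $0$.

In round $j$ we may \emph{measure} any $\epsilon\sqrt{\tau_j}$-Lipschitz map
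$g:\R^d\to\R^m$, $m\le d_0$, chosen on the basis of the earlier observations. This
means that $m$ observed coordinates receive the drift $g(Z_k)/\sqrt{\tau_j}$.
Their increment over the round, divided by $\sqrt{\tau_j}$, is the \emph{reading}
\[
\bigl(\text{average of $g(Z_k)$ over the steps of the round}\bigr)+\nu,
\qquad\nu\sim N(0,I_m).
\]

Our choice of $g$ will depend on the past only through a \emph{record}
$\mathfrak r$, a list of at most $2d_0$ integers that is updated from the reading
after each round. Such a scheme can be realized by a Markov chain. At the first
step of a round, add $-Y_k/\dt$ to the drift of the measuring coordinates, so that
the reading is a function of the state at the end of the round. Give $2d_0$ other
observed coordinates the drift $(d\cdot\mathfrak r-Y_k)/\dt$, and at the next step
recover $\mathfrak r$ by rounding $Y_{k+1}/d$. If rounding gives no valid record,
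let the drift be zero. These additional terms do not depend on $Z$, so
Assumption~\ref{ass} holds. For large $d$, all roundings are correct except with
probability $2nd\,e^{-nd^2/8}\le e^{-d}$. We therefore analyse the process with a
perfect record. This changes the probability of any event by at most $e^{-d}$ per
trajectory.

\subsection{Amplification by selection}

A \emph{block} is a set $S$ of hidden coordinates, and its \emph{value} is
$U=|S|^{-1/2}\sum_{i\in S}Z^i$. The values of disjoint blocks are projections of
$Z$ on orthonormal vectors. We start with $d_0$ singletons.

At the beginning of round $j<J$ we merge the current blocks in pairs, in a fixed
order, and drop a block that is left over. For each merged block we measure
\[
\gamma_j\min\{|U|/A_j,\ 1.4\},\qquad
\gamma_j=\min\{1,\ \epsilon\sqrt{\tau_j}A_j\}.
\]
The vector of these functions is $\epsilon\sqrt{\tau_j}$-Lipschitz. A merged block
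is kept if its reading exceeds $1.4\gamma_j+\kappa/\gamma_j$, and is discarded
otherwise. The record lists which block each coordinate belongs to.

\begin{lemma}\label{lem:select}
Let $0\le j\le J$, and condition on the decisions to keep or discard made before
round $j$. Then the values of the surviving blocks at the beginning of round $j$
are independent, identically distributed and symmetric, with
$\P(|U|\ge A_j)\ge1-p$.

Moreover, there is an absolute constant $C_0$ with the following property. If
$M:=2\lfloor d\,e^{-C_0/\epsilon^2}\rfloor\ge2$, then $32M\le d_0$, and at least
$M$ blocks survive the first $J$ rounds with probability at least $1-e^{-M}$.
\end{lemma}

\begin{proof}
For $j=0$ the values are independent normal variables with variance at least
$1/2$, and the first claim follows from $A_0=p/2$. Assume it for some $j<J$. A
merged block has initial value $(U'+U'')/\sqrt2$. By symmetry its modulus is at
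least $\sqrt2A_j$ with probability at least $(1-p)^2/2\ge1/4$.

Call a block \emph{calm} in a round if its value stays within $A_0/100$ of its
initial value up to the end of the round. This event has probability at least
$1-p/20$ and is independent of the past. Let $\xi\ge0$ be the average of
$1.4-\min\{|U|/A_j,1.4\}$ over round $j$. Since $\sqrt2-0.01>1.4$, we have
$\P(\xi=0)\ge1/5$. On the other hand, if the block is calm and its final value
has modulus below $A_{j+1}=1.2A_j$, then $\xi\ge0.1$.

Let $\Psi$ be the upper tail function of the standard normal law, and put
$x=\kappa/\gamma_j$. Given the hidden path, the block is kept with probability
\[
\Psi(x+\gamma_j\xi)\le e^{-\kappa\xi}\,\Psi(x).
\]
So it is kept with probability at least $\pi_j:=\Psi(x)/5$, and
\[
\P\bigl(|U_{\rm final}|<A_{j+1}\bigm|\text{kept}\bigr)
\le5\bigl(e^{-\kappa/10}+p/20\bigr)\le p .
\]
The paths and readings of different merged blocks are independent and identically
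distributed, and a reading depends on the path only through $|U|$. This proves
the first claim for $j+1$.

For the second claim, note that $\pi_j/6\ge\exp(-C/\gamma_j^2)$ and
\[
\sum_{j<J}\gamma_j^{-2}\le J+\sum_{j\ge0}
\frac{(5/6)^j}{\epsilon^2\tau_*A_0^2}\le\frac C{\epsilon^2}.
\]
So the numbers $N_j=d_0\prod_{i<j}(\pi_i/6)$ satisfy $N_J\ge32M$ if $C_0$ is large
enough. If at least $N_j$ blocks enter round $j$, the number that is kept is
binomial with mean at least $\pi_jN_j/3=2N_{j+1}$. By Chernoff's bound it falls
below $N_{j+1}$ with probability at most $e^{-N_{j+1}/4}$. These probabilities add
up to at most $e^{-M}$.
\end{proof}

\subsection{Splitting into clusters}

From now on $M$ is assumed to exceed a large absolute constant. If fewer than $M$
blocks survive, we measure nothing more. Otherwise we retain the first $M$ blocks,
with values $U_1,\dots,U_M$, and set
\[
\sigma_i=\max\{-1,\min\{1,2U_i/A_J\}\}.
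\]
The map $z\mapsto\sigma(z)\in[-1,1]^M$ is $2/A_J$-Lipschitz.

In round $J$ we measure $\kappa\prod_{i\in e}\sigma_i$ for every check $e$ of
Lemma~\ref{lem:expander}. The Jacobian with respect to $\sigma$ has entries
bounded by $\kappa$, and at most $D$ of them in each row and column are nonzero.
So the Lipschitz constant in $z$ is at most $2\kappa D/A_J$, which is admissible by
\eqref{eq:J}. We record the sign $\rho_e$ of each reading.

Call $s\in\{\pm1\}^M$ \emph{consistent} if $\prod_{i\in e}s_i\neq\rho_e$ for at
most $\alpha M/8$ checks. Suppose that two consistent vectors differ on the set
$F$. Then at most $\alpha M/4$ checks meet $F$ in exactly one element, so either
$|F|\le\alpha M/4$ or $|F|>\alpha M$. It follows that the first alternative defines
an equivalence relation. We call its classes \emph{clusters}, and label each
cluster by its lexicographically first element. Distinct clusters are at Euclidean
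distance more than $2\sqrt{\alpha M}$. For a cluster $\mathfrak c$ put
\[
\chi_{\mathfrak c}(z)=\min\Bigl\{1,\
\Bigl(2-\frac{2\dist(\sigma(z),\mathfrak c)}{\sqrt{\alpha M}}\Bigr)_+\Bigr\}.
\]
At each $z$ at most one of these functions is nonzero.

Let $E$ be the event that there is a cluster $\mathfrak c_*$ with
$\chi_{\mathfrak c_*}(Z_k)=1$ at all steps of round $J+1$. Let $\mathcal O$ denote
the observed path up to the beginning of that round.

\begin{lemma}\label{lem:cluster}
We have $\P(E)\ge1-e^{-cM}$. For every $s\in\{\pm1\}^M$,
\[
\P\bigl(E\text{ holds and $\mathfrak c_*$ has label }s\bigm|\mathcal O\bigr)
\le2^{-M/2}.
\]
\end{lemma}

\begin{proof}
Let $s^*_i$ be the sign of $U_i$ at the beginning of round $J$. Call block $i$
\emph{sound} if $|U_i|\ge A_J$ at that time and the block is calm in both
remaining rounds. For a sound block, $\sigma_i=s_i^*$ throughout these rounds. By
Lemma~\ref{lem:select} and Chernoff's bound, the following holds except with
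probability $e^{-cM}$: enough blocks survive, at most $4pM$ retained blocks are not
sound, and at most $pM$ checks have noise $|\nu_e|\ge\kappa$. In that case $s^*$
violates at most $4pDM+pM\le\alpha M/8$ checks, so it belongs to a cluster. Also
$|\sigma(Z_k)-s^*|\le4\sqrt{pM}\le\sqrt{\alpha M}/2$ during round $J+1$. Hence $E$
holds.

For the second claim, fix $\mathcal O$. Let $\mathcal G$ be the group of all
$g\in\{\pm1\}^M$ with $\prod_{i\in e}g_i=1$ for every check $e$. It has at least
$2^{M/2}$ elements and permutes the clusters. A nontrivial element changes more
than $\alpha M$ signs, so it fixes no cluster.

Let $g\in\mathcal G$ act on hidden paths by multiplying all coordinates in block
$i$, at all times, by $g_i$. This preserves the prior law of $Z$. It preserves the
functions measured in round $J$, by the definition of $\mathcal G$. It also
preserves those measured earlier, because each of them is an even function of a
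block that is either contained in one retained block or disjoint from all of them.
So the law of $Z$ given $\mathcal O$ is invariant. The action preserves $E$ and
sends $\mathfrak c_*$ to $g\mathfrak c_*$, which gives the bound.
\end{proof}

\subsection{The lower bound}

Let $m=32M$, and let $\phi:\{\pm1\}^M\to\{\pm1\}^m$ be a table with independent
uniform entries. Write $\phi(\mathfrak c)$ for the entry at the label of
$\mathfrak c$. In round $J+1$ we measure
\begin{equation}\label{eq:last}
5\,\theta\sum_{\mathfrak c}\chi_{\mathfrak c}(z)\,\phi(\mathfrak c),
\qquad\theta\in[-1,1].
\end{equation}
The summands are nonzero on disjoint sets. So the Lipschitz constant is at most
$5\sqrt m\cdot4/(A_J\sqrt{\alpha M})\le120/(A_J\sqrt\alpha)$, which is admissible
by \eqref{eq:J}. This completes the definition of the drift.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $0<LT\le1$,
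$n\ge C\log(2/LT)$ and $\Lambda:=d\,e^{-C/(LT)^2}\ge1$. Then there is a random
family of drifts $b^\theta=b'+\theta b''$, $|\theta|\le1$, all satisfying
Assumption~\ref{ass}, for which the following holds. The true parameter $\theta$
is uniform on $\{\pm1\}$, and probabilities include the choice of the family.
\begin{enumerate}
\item The maximum likelihood estimator over $\{\pm1\}$, based on one observed
path, equals $\theta$ with probability at least $1-e^{-\Lambda}$.
\item An algorithm that receives at most $e^\Lambda$ independent observed paths and
makes at most $e^\Lambda$ evaluations returns $\theta$ with probability at most
$\frac12+e^{-\Lambda}$.
\item Suppose that an algorithm receives $\theta$ and one observed path, makes at
most $e^\Lambda$ evaluations, and returns a hidden path. Then the mean total
variation distance between the law of its output and the law of $Z$ given $Y$ is at
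least $1-e^{-\Lambda}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\epsilon\le1$, we can make $M/\Lambda$ larger than any given absolute
constant by enlarging $C$. Also $M\le d$. So errors of the form $e^{-cM}$ or
$e^{-d}$ are much smaller than $e^{-\Lambda}$, even after multiplication by
$e^{2\Lambda}$.

(1) By Hoeffding's inequality, $|\langle\phi(s),\phi(s')\rangle|\le m/2$ for all
$s\ne s'$, except with probability $2\cdot4^Me^{-m/8}\le e^{-M}$. The vectors
$\pm5\phi(s)$ are then at mutual distance at least $5\sqrt m$. On $E$ the last
reading equals $5\theta\phi(\mathfrak c_*)+\nu$, and $|\nu|\le2\sqrt m$ except with
probability $e^{-m/2}$. So choosing the nearest of these vectors defines estimators
$\hat\theta$ and $\hat{\mathfrak c}$ with
\begin{equation}\label{eq:decode}
\P\bigl(E,\ \hat\theta=\theta,\ \hat{\mathfrak c}=\mathfrak c_*\bigr)\ge1-e^{-cM}.
\end{equation}
Maximum likelihood minimizes the error probability under the uniform prior, which
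proves (1).

(2) Let there be $r$ paths and $Q$ evaluations. Let $\Gamma$ be the event that $E$
holds for all paths and that the labels $s_1,\dots,s_r$ of their clusters are
distinct. It depends neither on $\phi$ nor on $\theta$. By
Lemma~\ref{lem:cluster},
\[
\P(\Gamma^c)\le re^{-cM}+r^22^{-M/2}.
\]

Take a uniform table $\phi^0$ and uniform vectors
$\psi_1,\dots,\psi_r\in\{\pm1\}^m$, independent of each other, of $\theta$ and of
the driving noise. On $\Gamma$, let $\phi$ be $\phi^0$ with the entry at $s_i$
replaced by $\theta\psi_i$, for each $i$. Off $\Gamma$, let $\phi=\phi^0$. Then
$\phi$ is uniform and independent of $\theta$ and of the noise, so it may serve as
the table of the true experiment.

Consider also a fictitious run of the algorithm, with the same internal
randomness. Its evaluations are answered with $\phi^0$. Its $i$-th path is
generated with the same noise, but with the constant $5\psi_i$ in place of
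\eqref{eq:last}. Given the observations $\mathcal O_1,\dots,\mathcal O_r$ before
the last round, this run is independent of $\theta$ and of the hidden paths. In
particular, it returns $\theta$ with probability at most $1/2$.

Each evaluation consults at most one entry of the table, and the point of
evaluation determines which. By Lemma~\ref{lem:cluster}, the probability that
$\Gamma$ holds and the fictitious run consults one of $s_1,\dots,s_r$ is at most
$rQ2^{-M/2}$. If $\Gamma$ holds and it does not, the two runs receive the same data
and the same answers. Hence they coincide except with probability
\begin{equation}\label{eq:couple}
re^{-cM}+(r^2+rQ)\,2^{-M/2},
\end{equation}
and (2) follows.

(3) Take $r=1$, and count the output $\hat Z_{n-1}$ as one more evaluation, made
with the true record. The fictitious run now knows $\theta$, but it is still
independent of the hidden path given $\mathcal O$. So the argument for
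\eqref{eq:couple} gives
\[
\P\bigl(E,\ \chi_{\mathfrak c_*}(\hat Z_{n-1})=1\bigr)\le(Q+1)2^{-M/2}.
\]
Consider the set of hidden paths $z$ with $\chi_{\hat{\mathfrak c}}(z_{n-1})=1$,
which is determined by $Y$ and $\phi$. By \eqref{eq:decode}, its mean mass under
the law of $Z$ given $Y$ is at least $1-e^{-cM}$. Its mean mass under the law of
the output is at most $e^{-cM}+(Q+1)2^{-M/2}$.
\end{proof}

\begin{remark}
The complete data log-likelihood of this model is a quadratic polynomial in
$\theta$. So it has the curved exponential form considered in \cite{BMS}, and the
M-step is explicit. All the difficulty lies in the E-step.
\end{remark}

\section{A weak Poincar\'e inequality for the conditional law}\label{sec:wpi}

We now turn to horizons that are too short for amplification. The notation of
Section~\ref{sec:lower} is not used again. For a probability measure $\mu$ on
$\R^N$ and $\kappa>0$, define the \emph{defect}
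\[
\dfc_\kappa(\mu)=\sup\bigl\{\Var_\mu f-\kappa\,\mu(|\nabla f|^2):\
f\text{ locally Lipschitz},\ |f|\le1\bigr\}\in[0,1].
\]
We write $\dfc_\kappa(w|y)$ for the defect of the law of $w$ given $y$. If an
unbounded $f$ is truncated at level $R$, the error has $L^2$ norm at most
$\|f\|_4^2/R$. Optimizing over $R$ shows that the standard deviation satisfies
\begin{equation}\label{eq:trunc}
\sd_\mu f\le\sqrt\kappa\,\|\nabla f\|_{L^2(\mu)}
+2\dfc_\kappa(\mu)^{1/4}\,\|f\|_{L^4(\mu)} .
\end{equation}

\subsection{From the Poincar\'e inequality to covariance bounds}

\begin{lemma}\label{lem:cov}
Let $0<\eta<1$. Suppose that $\E\dfc_2(w|y)\le\eta$ for every channel of size $N$
and strength at most $\epsilon$. Then every such channel satisfies
\[
\P\Bigl(\|\Cov(w|y)\|>1+C\epsilon\sqrt{\log(1/\eta)}\Bigr)\le CN^4\eta^{1/2}.
\]
\end{lemma}

\begin{proof}
We first bound a third moment. Let $\mu$ be a probability measure, and put
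$m=\mu(|v|^8)^{1/8}$ and $\omega=1+\dfc_2(\mu)^{1/4}(1+m)^2$. Let $g$ be a
$1$-Lipschitz vector valued map, and let bars denote centring under $\mu$. Both
$|\bar v|$ and $|\bar g|$ have $L^8$ norm at most $2m$. By \eqref{eq:trunc}, the
covariance matrices of $v$ and $g$ have norm at most $C\omega^2$.

For a matrix $A$ of Hilbert--Schmidt norm one, the function
$f=\langle\bar v,A\bar g\rangle$ has gradient
$A\bar g+(\nabla g)^{\top}A^{\top}\bar v$, whose $L^2$ norm is thus at most
$C\omega$. Another use of \eqref{eq:trunc} gives $\sd_\mu f\le C\omega$. By
Cauchy--Schwarz, $|\mu(\langle e,\bar v\rangle f)|\le C\omega^2$ for every unit
vector $e$. Taking the supremum over $A$ and $e$ we obtain
\begin{equation}\label{eq:third}
\Bigl\|\sum_i\mu\bigl(\bar v\bar v^{\top}\bar g_i\bigr)^2\Bigr\|
\le C\bigl(1+\dfc_2(\mu)(1+m)^8\bigr).
\end{equation}

Now realize $y_k$ as the increment over $[k-1,k]$ of a Brownian motion with drift
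$h_k(w)$. Let $\pi_s$ be the law of $w$ given this process up to time $s$, and let
$\Sigma_s$ be its covariance matrix. For $s\in[k-1,k]$, $\pi_s$ is the conditional
law for the channel with maps $h_1,\dots,h_{k-1},\sqrt{s-k+1}\,h_k,0,\dots,0$.
Hence $\E\dfc_2(\pi_s)\le\eta$. The filtering equation \cite{LS} gives
\[
d\Sigma_s=\sum_i\Gamma_s^i\,dI_s^i
-\Cov_{\pi_s}(v,h_k)\Cov_{\pi_s}(v,h_k)^{\top}ds,\qquad
\Gamma_s^i=\pi_s\bigl(\bar v\bar v^{\top}\bar h_{k,i}\bigr),
\]
where the innovation $I$ is a Brownian motion.

Put $a_s=\|\sum_i(\Gamma_s^i)^2\|$. For $\mu=\pi_s$ we have
$\E m^{16}\le\E|w|^{16}\le CN^8$. So \eqref{eq:third} shows that
$a_s\le Cl_k^2(1+e_s)$ with $\E e_s\le CN^4\eta^{1/2}$. By Markov's inequality,
$\int_0^na_s\,ds\le\bar a:=C\epsilon^2$ except with probability $CN^4\eta^{1/2}$.

For $\vartheta>0$, the function $\Sigma\mapsto\tr e^{\vartheta\Sigma}$ is monotone.
Its second derivative in a symmetric direction $\Gamma$ is at most
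$\vartheta^2\tr(e^{\vartheta\Sigma}\Gamma^2)$. By It\^o's formula,
\[
\tr\bigl(e^{\vartheta\Sigma_s}\bigr)
\exp\Bigl(-\frac{\vartheta^2}2\int_0^sa_{s'}\,ds'\Bigr)
\]
is a nonnegative local supermartingale starting at $Ne^\vartheta$. With
$\vartheta=x/\bar a$ it follows that
\[
\P\Bigl(\|\Sigma_n\|>1+x,\ \int_0^na_s\,ds\le\bar a\Bigr)\le Ne^{-x^2/2\bar a}.
\]
It remains to take $x^2=2\bar a\log(1/\eta)$.
\end{proof}

\subsection{From covariance bounds to the Poincar\'e inequality}

The next lemma removes an auxiliary observation of the hidden vector. Its
hypothesis says that a certain potential is convex at typical points. This alone
would not exclude several distant modes. They are excluded because the convexity
holds along the whole interpolation \eqref{eq:interp}.

\begin{lemma}\label{lem:follow}
There is an absolute constant $C_1$ with the following property. Let
$B\ge\max(N,C_1)$, $1\le t\le B$ and $1/B\le\alpha\le1$. Consider a channel of size
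$N$ and strength at most one, and let $u=\sqrt t\,w+\zeta$ with an independent
standard normal $\zeta$. Suppose that
\begin{equation}\label{eq:hyp}
\P\bigl(t\,\|\Cov(w|u,y^\lambda)\|>1-\alpha\bigr)\le B^{-C_1}
\qquad\text{for every }\lambda\in[0,n].
\end{equation}
Then, for $\kappa>0$ and $\kappa'=\kappa(1/\alpha+1/B)$,
\[
\E\dfc_{\kappa'}(w|y)\le\frac2\alpha\,\E\dfc_\kappa(w|u,y)+\frac1{2B}.
\]
\end{lemma}

\begin{proof}
Let $e^{-V_\lambda}$ be the density of $u$ given $y^\lambda$. Then
\[
\nabla V_\lambda(u)=u-\sqrt t\,\E[w|u,y^\lambda],\qquad
\nabla^2V_\lambda(u)=I-t\Cov(w|u,y^\lambda).
\]
Call a point \emph{bad} for $V_\lambda$ if the Hessian there is not bounded below
by $\alpha I$. By \eqref{eq:hyp}, $u$ is bad for $V_\lambda$ with probability at
most $B^{-C_1}$.

Let $u'$ be a conditionally independent copy of $u$ given $y$, with $(u,u',y)$
independent of $G$. Given $y^\lambda$, it also has density $e^{-V_\lambda}$. Let
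$\Ball$ be the closed ball of radius $B^2$ about the origin. The event
\[
\Omega_0=\{|y|\le2B,\ |G|\le B,\ u\in\Ball,\ u'\in\Ball\}
\]
has probability at least $1-5e^{-B}$.

\emph{Step 1: crude bounds.} The law of $w$ given $(u,y^\lambda)$ is proportional
to $e^{-H}$, where $H(v)=\frac12|\Phi_\lambda(v)|^2+\frac12|u-\sqrt t\,v|^2$. On
$\Omega_0$, and for every value of $u$ in $\Ball$, \eqref{eq:growth} gives
\[
|v|^2/2\le H(v)\le B^C(1+|v|^2),\qquad|\partial_\lambda H(v)|\le B^C(1+|v|^2).
\]
So $e^{|v|^2/4}$ has mean at most $e^{B^C}$ under this law, and each moment of
fixed order is at most $B^C$. The derivatives $\nabla^2V_\lambda-I$,
$\nabla^3V_\lambda$ and $\partial_\lambda\nabla V_\lambda$ are, up to sign, joint
cumulants of $\sqrt t\,v$ and $\partial_\lambda H$. Hence there is an absolute
constant $C_2\ge2$ such that, on $\Omega_0$ and within $\Ball$, the number
$M=B^{C_2}$ bounds $\|\nabla^2V_\lambda\|$, the Lipschitz constant of
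$\nabla^2V_\lambda$, and that of $\lambda\mapsto\nabla V_\lambda$.

\emph{Step 2: a ladder of diffusions.} Put $\rho=\alpha/(2M)$. Let $J$ be the least
integer such that $\beta=Mn/J$ satisfies $16\beta/\alpha\le\rho/24$, and put
$s_*=(J+1)M^2$. For $j=0,\dots,J$ and $\lambda_j=jn/J$, consider
\[
dU_s=-\nabla V_{\lambda_j}(U_s)\,ds+\sqrt2\,d\widetilde W_s
\]
with normal reflection at the boundary of $\Ball$. Let $U^j$ and $U'^j$ be the
solutions started at $u$ and $u'$, whenever these points lie in $\Ball$. All of
them use the same independent Brownian motion $\widetilde W$. The solutions exist
and are unique, and since $\Ball$ is convex, reflection does not increase the
distance between two of them \cite{Tanaka}.

The measure $1_\Ball e^{-V_{\lambda_j}}$ is invariant. So the expected time that
$U^j$ or $U'^j$ spends at bad points of $V_{\lambda_j}$ before $s_*$ is at most
$s_*B^{-C_1}$. Let $\Omega_*$ be the part of $\Omega_0$ on which all these times
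are at most $1/M$. Then
\begin{equation}\label{eq:omega}
\P(\Omega_*^c)\le5e^{-B}+2(J+1)Ms_*B^{-C_1}.
\end{equation}

Work on $\Omega_*$. Let $D_s$ be the distance between two of the processes whose
levels $j$ are equal or adjacent, and put $\beta'=0$ or $\beta'=\beta$
accordingly. Within distance $\rho$ of a point that is not bad, the Hessian is at
least $\alpha I/2$. So as long as $D_s\le\rho$,
\[
dD_s\le\bigl(-\alpha/2+2M\,1\{\text{the first process is at a bad point}\}\bigr)
D_s\,ds+\beta'\,ds .
\]
Since $e^2<8$, Gronwall's lemma and continuity show that
$D_{s_0}+2\beta'/\alpha\le\rho/8$ implies
\begin{equation}\label{eq:stable}
D_s\le8\bigl(e^{-\alpha(s-s_0)/2}D_{s_0}+2\beta'/\alpha\bigr),
\qquad s_0\le s\le s_* .
\end{equation}
In particular, $|U^j_s-U_s^{j+1}|$ and $|U'^j_s-U'^{j+1}_s|$ are at most $\rho/24$
for all $s\le s_*$.

We claim that $|U^j-U'^j|\le\rho/24$ at time $(j+1)M^2$. For $j=0$ this holds
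because $V_0$ is quadratic with Hessian $I/(1+t)$. If it holds for $j$, then
$|U^{j+1}-U'^{j+1}|\le\rho/8$ at time $(j+1)M^2$. By \eqref{eq:stable}, this
distance is at most $\rho e^{-M}$ after a further time $M^2$. This proves the
claim, and its last instance gives
\begin{equation}\label{eq:meet}
|U^J_{s_*}-U'^J_{s_*}|\le e^{-M}\qquad\text{on }\Omega_* .
\end{equation}

\emph{Step 3: a Poincar\'e inequality for $u$.} Fix $y$, and write $V=V_n$ and
$\pi=1_\Ball e^{-V}$. Let $q$ be the $\pi$-measure of the bad points, and let
$q'=\P(\Omega_*^c|y)$. We show that every smooth $g$ with $|g|\le1$ satisfies
\begin{equation}\label{eq:upoinc}
\Var(g(u)|y)\le\Bigl(\frac1\alpha+\frac1B\Bigr)\pi(|\nabla g|^2)+r,\qquad
r=C\bigl(M^3s_*q+q'+e^{-M}\bigr).
\end{equation}
We may assume that $q'\le1/2$. Then $|y|\le2B$, the bound $\|\nabla^2V\|\le M$
holds on $\Ball$, and $\pi(\Ball)\ge1-q'\ge1/2$.

Let $P_s$ be the semigroup of the reflected diffusion, and put
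$\mathcal I(s)=\pi(|\nabla P_sg|^2)$, a nonincreasing function. We use two standard
facts for convex domains \cite[Chapter~3]{Wang}, the gradient estimate under
$\nabla^2V\succeq-MI$ and the integrated Bochner inequality:
\[
|\nabla P_sg|^2\le M+\frac1s,\qquad
\mathcal I'(s)\le-2\,\pi\bigl(\langle\nabla P_sg,\nabla^2V\,\nabla P_sg\rangle\bigr).
\]
For $s\ge1/(2B)$ they give $\mathcal I'\le-2\alpha\mathcal I+12M^2q$. With $g_0$
the $\pi$-average of $g$, it follows that
\begin{align*}
\pi\bigl((g-g_0)^2\bigr)-\pi\bigl((P_{s_*+1}g-g_0)^2\bigr)
&=2\int_0^{s_*+1}\mathcal I(s)\,ds\\
&\le\Bigl(\frac1\alpha+\frac1B\Bigr)\mathcal I(0)+CM^3s_*q .
\end{align*}
The function $P_1g$ is $\sqrt{2M}$-Lipschitz, and $u,u'$ are independent given $y$.
By Jensen's inequality and \eqref{eq:meet},
\begin{align*}
\pi\bigl((P_{s_*+1}g-g_0)^2\bigr)
&\le\E\bigl[(P_1g(U^J_{s_*})-P_1g(U'^J_{s_*}))^2;\ u,u'\in\Ball\bigm|y\bigr]\\
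&\le2Me^{-2M}+4q'.
\end{align*}
The complement of $\Ball$ contributes at most $4q'$ to the variance. This proves
\eqref{eq:upoinc}.

\emph{Step 4: conclusion.} Let $|f|\le1$ and $g(u)=\E[f(w)|u,y]$. Then
$\nabla g=\sqrt t\Cov(w,f|u,y)$. So on $\Ball$,
\[
|\nabla g|^2\le t\,\|\Cov(w|u,y)\|\Var(f|u,y)
\le(1-\alpha)\Var(f|u,y)+2M\,1\{u\text{ is bad}\}.
\]
We insert this in \eqref{eq:upoinc} and enlarge the constant in $r$. The law of
total variance gives
\[
\Var(f|y)\le\Bigl(\frac1\alpha+\frac1B\Bigr)\E\bigl[\Var(f|u,y)\bigm|y\bigr]+r ,
\]
which is trivially true if $q'>1/2$. The numbers $M$, $J$ and $s_*$ are bounded by
powers of $B$ that do not depend on $C_1$. By \eqref{eq:hyp} and \eqref{eq:omega},
$\E r\le1/(2B)$ if $C_1$ is large enough. The lemma now follows from the definition
of the defect.
\end{proof}

\subsection{Induction on scales}

\begin{theorem}\label{thm:wpi}
There are absolute constants $c_0>0$ and $B_*$ such that the following holds. Let
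$B\ge\max(N,B_*)$ and $\epsilon\sqrt{\log B}\le c_0$. Then every channel of size
$N$ and strength at most $\epsilon$ satisfies $\E\dfc_2(w|y)\le1/B$.
\end{theorem}

\begin{proof}
Let $K=2C_1+10$ and put
\[
\epsilon_j=\epsilon K^{-j},\qquad B_j=B^{K^j},\qquad
\delta_j=\epsilon_j\sqrt{\log B_j}+1/B_j .
\]
Then $\sum_j\delta_j\le C(c_0+1/B_*)$, which we can make as small as we wish. Call
$\kappa$ \emph{valid at level $j$} if $\E\dfc_\kappa(w|y)\le1/B_j$ for all channels
of size $N$ and strength at most $\epsilon_j$. It suffices to prove two
statements:
\begin{enumerate}
\item $3/2$ is valid at level $j$ for all large $j$;
\item if $\kappa\le2$ is valid at level $j+1$, then $\kappa(1+C\delta_j)$ is valid
at level $j$.
\end{enumerate}

(1) The law of $w$ given $y$ is $\mu=e^H\varphi$, where
$|\nabla H|\le\epsilon_j|y|+\epsilon_j^2|v|$. Given a bounded $f$ with
$\mu(|\nabla f|^2)<\infty$, choose the constant $f_0$ so that $g=(f-f_0)e^{H/2}$
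has Gaussian mean zero. With norms taken in $L^2(\varphi)$, the Gaussian Poincar\'e
inequality gives $\sd_\mu f\le\|g\|_2\le\|\nabla g\|_2$. Integration by parts gives
$\||v|g\|_2^2\le2N\|g\|_2^2+4\|\nabla g\|_2^2$. Therefore
\[
\|\nabla g\|_2\le\mu(|\nabla f|^2)^{1/2}
+\tfrac12\bigl(\epsilon_j|y|+\epsilon_j^2\sqrt{2N+4}\bigr)\|\nabla g\|_2 .
\]
With probability at least $1-1/B_j$ we have $|y|\le C(\sqrt N+\sqrt{\log B_j})$. On
this event the bracket tends to zero as $j\to\infty$, uniformly over the channels.
So $\dfc_{3/2}(\mu)=0$ on this event for large $j$.

(2) Take a channel of strength at most $\epsilon_j$, and define $u$ as in
Lemma~\ref{lem:follow} with $t=K^2-1$. Then $w=\sqrt t\,u/K^2+\tilde w/K$, where
$\tilde w$ is standard normal and independent of $u$. Given $u$, the vector
$y^\lambda$ is thus the output of a channel with hidden vector $\tilde w$ and
strength at most $\epsilon_{j+1}$. By Lemma~\ref{lem:cov},
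\[
t\,\|\Cov(w|u,y^\lambda)\|\le(1-K^{-2})(1+C\delta_j),
\]
except with probability $CN^4B_j^{-K/2}\le B_j^{-C_1}$. So Lemma~\ref{lem:follow}
applies with $B_j$ in place of $B$, and with
$\alpha=K^{-2}-C\delta_j\ge K^{-2}/2$. By scaling,
$\E\dfc_{\kappa/K^2}(w|u,y)\le B_j^{-K}$. The lemma therefore gives the constant
\[
\kappa K^{-2}(1/\alpha+1/B_j)\le\kappa(1+C\delta_j),
\]
with mean defect at most $4K^2B_j^{-K}+1/(2B_j)\le1/B_j$.
\end{proof}

\section{The annealed E-step and its complexity}\label{sec:ais}

We regard the chain as a channel of size $N=nd$. Given an accuracy
$\delta\in(0,1)$, let $B=\lceil C_3N/\delta\rceil$ with a large absolute constant
$C_3$, and put $J=m=B^7$ and $\sigma=B^{-3}$.

\begin{description}
\item[Initial step] Draw independent standard normal vectors $G$ and $v_0$. Put
$\lambda_j=jn/J$ and $f_j=\varphi\circ\Phi_{\lambda_j}$.
\item[Annealing step] For $j=1,\dots,J$, obtain $v_j$ from $v_{j-1}$ by $m$ steps
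of the following kernel $\mathsf K_j$. With probability $1/2$ it stays at its
current point $v$. Otherwise it proposes $v'=v+\sigma\zeta$, with $\zeta$ standard
normal, and accepts with probability $\min\{1,f_j(v')/f_j(v)\}$.
\item[Output] Return the hidden path $\hat Z$ that the noise $v_J$ generates along
$Y$, and
\[
\hat p=\dt^{-N/2}\,\varphi(G)\prod_{j=1}^J\frac{f_j(v_{j-1})}{f_{j-1}(v_{j-1})}.
\]
\end{description}

\begin{theorem}\label{thm:ais}
Let Assumption~\ref{ass} hold. The algorithm makes at most $(Cnd/\delta)^{15}$
evaluations of the drift and polynomially many other operations. For every observed
path and every bounded measurable $g$,
\begin{equation}\label{eq:unbiased}
\E[\hat p\,g(\hat Z)\,|\,Y]=p(Y)\,\E[g(Z)\,|\,Y].
\end{equation}
If moreover $LT\sqrt{\log(2nd/\delta)}\le c$ and $Y$ is drawn from the model, then
\begin{equation}\label{eq:accuracy}
\E\,\bigl|\hat p/p(Y)-1\bigr|\le\delta .
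\end{equation}
In that case the laws of $\hat Z$ and $Z$ given $Y$ are at mean total variation
distance at most $\delta$.
\end{theorem}

\begin{proof}
One value of $f_j$ costs $n$ evaluations, which gives the cost. From now on we
write $\mu_j$ for $\mu_{\lambda_j}$. Since $\int f_0=\varphi(G)$ and
$\int f_J=\dt^{N/2}p(Y)$, we have
\[
R:=\frac{\hat p}{p(Y)}=\prod_{j=1}^J\frac{\mu_j(v_{j-1})}{\mu_{j-1}(v_{j-1})}.
\]
Each $\mathsf K_j$ is reversible for $\mu_j$, so \eqref{eq:unbiased} follows by
induction on $j$, as in \cite{Neal}. It implies that the total variation distance
given $Y$ is at most $\E[|R-1|\,|\,Y]$. It remains to prove \eqref{eq:accuracy}.

\emph{Step 1: mixing.} Fix $y$ and $G$, and let $v\sim\mu_j$. Let $q_j$ be the
probability that $|\Phi_{\lambda_j}(v)|>B$ or $|\zeta|>B$. By \eqref{eq:planted},
$\E q_j\le2e^{-B}$. Outside this event the acceptance probability is at least
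$1/2$.

For $|g|\le1$, let $\mathcal E(g)$ be the mean of $(g(v+\sigma\zeta)-g(v))^2$. Let
$g_\sigma(v)$ be the mean of $g(v+\sigma\zeta)$ over $\zeta$. Then
$\mu_j((g-g_\sigma)^2)\le\mathcal E(g)$, and Bessel's inequality gives
$\mu_j(|\nabla g_\sigma|^2)\le\sigma^{-2}\mathcal E(g)$. Hence
\[
\Var_{\mu_j}g\le6\sigma^{-2}\mathcal E(g)+2\dfc_2(\mu_j),\qquad
\mathcal E(g)\le8\mu_j\bigl(g(g-\mathsf K_jg)\bigr)+4q_j .
\]
As $\mathsf K_j$ has spectrum in $[0,1]$, one step lowers the variance by at least
$\mu_j(g(g-\mathsf K_jg))$. Iterating, we get
\[
e_j^2:=\sup_{|g|\le1}\Var_{\mu_j}(\mathsf K_j^mg)
\le e^{-m\sigma^2/48}+24\sigma^{-2}q_j+2\dfc_2(\mu_j).
\]
Theorem~\ref{thm:wpi}, with $B^{20}$ in place of $B$, now gives
$\E e_j\le CB^{-10}$.

\emph{Step 2: consecutive targets.} Put
$\Delta_j=\|\mu_j^{1/4}-\mu_{j-1}^{1/4}\|_{L^4(dv)}$ and
$S_\lambda=\langle\Phi_\lambda,\partial_\lambda\Phi_\lambda\rangle$. Differentiating
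in $\lambda$ shows that
\[
\Delta_j\le\frac12\int_{\lambda_{j-1}}^{\lambda_j}
\|S_\lambda\|_{L^4(\mu_\lambda)}\,d\lambda .
\]
By \eqref{eq:planted} and \eqref{eq:growth}, $\E\mu_\lambda(S_\lambda^4)\le CN^4$.
So $\E\Delta_j^2\le C(nN/J)^2\le CB^{-10}$.

\emph{Step 3: the weight.} Fix $y$ and $G$ again. Put $\psi_j=\sqrt{\mu_j}$, and
define $\mathsf T_jg=\psi_j\mathsf K_j^m(g/\psi_j)$. This is a contraction of
$L^2(dv)$ that fixes $\psi_j$. By reversibility and induction on $j$, the law of
$v_j$, weighted by the square root of the first $j$ factors of $R$, has density
$\psi_j\,\mathsf T_j\cdots\mathsf T_1\psi_0$. Hence
\[
1-\E[\sqrt R\,|\,y,G]\le\|\mathsf T_J\cdots\mathsf T_1\psi_0-\psi_J\|_2
\le\sum_{j=1}^J\|\mathsf T_j\psi_{j-1}-\psi_j\|_2 .
\]
With $a=\psi_{j-1}/\psi_j$, the $j$-th summand equals
$\|\mathsf K_j^ma-1\|_{L^2(\mu_j)}$. Write $a=\min(a,2)+(a-2)_+$. After applying
$\mathsf K_j^m$, the first part has standard deviation at most $e_j$. The second
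part is at most $2(\sqrt a-1)^2$, so its $L^2(\mu_j)$ norm is at most
$2\Delta_j^2$. Finally, H\"older's inequality gives
\[
0\le1-\mu_j(a)=\tfrac12\|\psi_j-\psi_{j-1}\|_2^2\le2\Delta_j^2 .
\]
So the summand is at most $e_j+4\Delta_j^2$, and $1-\E\sqrt R\le CB^{-3}$. Since
$\E R=1$, Cauchy--Schwarz yields
\[
\E|R-1|\le2\bigl(2-2\E\sqrt R\bigr)^{1/2}\le CB^{-3/2}\le\delta .\qedhere
\]
\end{proof}

\begin{remark}
We have made no attempt to reduce the exponent $15$. The theorem locates the
boundary of polynomial complexity and is not meant as a practical tuning.
\end{remark}

\section{Application to maximum likelihood estimation}\label{sec:mle}

\subsection{Estimation below the critical horizon}

Theorem~\ref{thm:ais} requires data that are typical for the drift used in the
computation, whereas in estimation the true drift is unknown. This is no obstacle,
because the data are typical for every parameter of comparable likelihood.

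\begin{theorem}\label{thm:mle}
Let $(b^\theta)_{\theta\in\Theta}$ be a finite family of drifts satisfying
Assumption~\ref{ass}. Let $l$ be the log-likelihood of $r$ independent observed
paths drawn under some $\theta^*\in\Theta$. Suppose that $\delta\in(0,1)$ and
\[
LT\sqrt{\log(2ndr|\Theta|/\delta)}\le c .
\]
Then, at a cost polynomial in $n,d,r,|\Theta|$ and $1/\delta$, one can compute
$\hat\theta\in\Theta$ such that the following holds with probability at least
$1-\delta$.
\begin{enumerate}
\item $l(\hat\theta)\ge\max_\Theta l-\delta$.
\item For every $\theta$ with $l(\theta)\ge l(\theta^*)-\log(1/\delta)$, the law of
the hidden paths returned by the annealed E-step under $\theta$ is within total
variation distance $\delta$ of their conditional law under $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $q=4|\Theta|/\delta$. For each $\theta$ and each path, run the algorithm
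independently with accuracy $\delta'=\delta^2/(16qr|\Theta|)$. Let $\hat p_\theta$
be the product of the $r$ estimates, and let $\hat\theta$ maximize it. Write
$p_\theta=e^{l(\theta)}$.

Let $e_\theta$ be the sum over the paths of $\E[|R-1|\,|\,Y]$, for the runs under
$\theta$. Given the data, $e_\theta$ bounds both the mean of
$|\hat p_\theta/p_\theta-1|$ and the total variation distance in (2). By
Theorem~\ref{thm:ais}, $\E_\theta e_\theta\le r\delta'$. Call $\theta$ plausible if
$p_\theta\ge p_{\theta^*}/(2q)$. A change of measure gives
\[
\E_{\theta^*}\sum_{\theta\text{ plausible}}e_\theta
\le2q\sum_\theta\E_\theta e_\theta\le\delta^2/8 .
\]
By Markov's inequality, (2) fails with probability at most $\delta/8$. Likewise,
except with probability $\delta/2$, all plausible $\theta$ satisfy
$|\hat p_\theta/p_\theta-1|\le\delta/4$. By \eqref{eq:unbiased}, except with
probability $\delta/4$, all $\theta$ satisfy $\hat p_\theta\le qp_\theta$.

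On these events an implausible $\theta$ has
$\hat p_\theta<p_{\theta^*}/2<\hat p_{\theta^*}$. So $\hat\theta$ is plausible, as
is the true maximizer. Their log-likelihoods differ by at most
$\log\frac{1+\delta/4}{1-\delta/4}\le\delta$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $d$ be large and $\log d\le n\le d$. We are given access to two drifts
satisfying Assumption~\ref{ass}, and one observed path drawn from one of them. The
task is to find, with probability at least $3/4$, a drift among the two whose
log-likelihood is within $1$ of the maximum. If $LT\le c/\sqrt{\log d}$, this can
be done at cost $d^C$. If $LT\ge C/\sqrt{\log d}$, no algorithm with at most
$e^{\sqrt d}$ evaluations does it for all such pairs.
\end{corollary}

\begin{proof}
The first claim is a case of Theorem~\ref{thm:mle}. For the second, lower $L$ until
$\Lambda=\sqrt d$ in Theorem~\ref{thm:lower}. By part (1) of that theorem, the
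densities $p_{\pm}$ of the observed path satisfy
$\E\int\min(p_+,p_-)\le2e^{-\Lambda}$. So the wrong parameter is within $1$ of the
maximum with probability at most $2e^{1-\Lambda}$. An algorithm that solves the
task would therefore contradict part (2).
\end{proof}

\subsection{A closing note on the scope of the results}

The lower bound concerns algorithms that treat the drift as a black box. It also
makes essential use of feedback, since the hard drifts depend discontinuously on
the observed coordinates. It does not settle the complexity at a fixed short
horizon for models without feedback, for drifts that are $L$-Lipschitz in all
coordinates, or when the hidden state is observed again at time $T$.

Within the class of Assumption~\ref{ass}, the order of the critical horizon is
given by Corollary~\ref{cor:threshold}, but we have not determined its constant.
Nor do we know whether the factor $e^{-C/(LT)^2}$ in the exponent of
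Theorem~\ref{thm:lower} has the best possible form for fixed $LT$.

\end{document}
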